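\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Bergstr\"om's inequality for quermassintegrals\\ under a curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milman asked whether the ratio $V_k/V_{k-1}$ of consecutive quermassintegrals is superadditive under Minkowski addition in $\R^n$. The case $k=n$ is a question of Dembo, Cover and Thomas, and the answer is known to be negative for $k\ge3$. We prove, for all the ratios $(V_k/V_l)^{1/(k-l)}$, that the inequality holds for arbitrary convex bodies whose sum satisfies an explicit curvature bound. It also holds when both summands satisfy the bound. For a smooth, positively curved body, the bound says exactly that no convex subset has a larger ratio. When $k=n$, the inequality holds with no assumption after passing to a convex subset of the sum. Finally, for $k\ge3$, balls are the only convex bodies that satisfy Milman's inequality with every other body; here a $C^{1,1}$ boundary is assumed if $k<n$.
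\end{abstract}

\section{Introduction}

Many inequalities for positive definite matrices have counterparts for convex bodies and for entropy \cite{DCT}. Minkowski's determinant inequality, for example, corresponds to the Brunn--Minkowski inequality and to the entropy power inequality. For Bergstr\"om's inequality, which concerns a ratio of determinants, the correspondence with convex bodies breaks down.

We begin with the rotation invariant form of the matrix inequality. Let $s_j(A)$ be the $j$-th elementary symmetric function of the eigenvalues of $A$, normalized by $s_j(I)=1$.

\begin{theorem}\cite{ML}\label{thm:ML}
For $0\le l<k\le n$, the function $(s_k/s_l)^{1/(k-l)}$ is superadditive on positive definite $n\times n$ matrices.
\end{theorem}

Let $B$ be the Euclidean unit ball of $\R^n$. The geometric counterpart of $s_j$ is the normalized quermassintegral $V_j(K)=V(K[j],B[n-j])/|B|$. For $1\le l<k\le n$ put
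\[
\rho(K)=\left(\frac{V_k(K)}{V_l(K)}\right)^{\frac1{k-l}} .
\]
Milman asked whether, for $l=k-1$, all convex bodies satisfy
\begin{equation}\label{milman}
\rho(K+L)\ge\rho(K)+\rho(L).
\end{equation}
For $k=n$ the ratio is $n|K|/|\partial K|$, and \eqref{milman} had been proposed by Dembo, Cover and Thomas \cite{DCT} as a geometric Blachman--Stam inequality. The following is known.

\begin{theorem}\cite{GHP,FGM}\label{thm:known}
Let $l=k-1$. Inequality \eqref{milman} holds if $L$ is a ball, and it holds if $k\le2$. For $3\le k\le n$ it fails for some pair of convex bodies.
\end{theorem}

Related questions for zonoids are studied in \cite{FMMZ}. On the other hand, Fradelizi, Gavalakis and Rapaport \cite{FGR} proved that the entropic versions of the inequalities of Bergstr\"om and Ky Fan hold with no convexity assumption. This contrast leads to our main question: what makes \eqref{milman} fail, and for which bodies is it true?

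The proof in \cite{FGR} starts from a monotonicity property, namely that conditioning reduces entropy. The ratio $\rho$ is not monotone under inclusion, and we show that this is the obstruction. Let $A_K(u)$ be the Hessian of the support function of $K$ on $u^\perp$. It exists for almost every unit vector $u$, and its eigenvalues are the principal radii of curvature. Define
\begin{equation}\label{lambda}
\lambda(K)=\essinf_{u\in\Sp^{n-1}}\left(\frac{k\,s_{k-1}(A_K(u))}{l\,s_{l-1}(A_K(u))}\right)^{\frac1{k-l}},
\end{equation}
with $0/0=0$. Our main result, Theorem \ref{thm:main}, implies that all convex bodies satisfy
\begin{equation}\label{mainintro}
\rho(K+L)\ \ge\ \min\bigl\{\rho(K)+\rho(L),\ \lambda(K+L)\bigr\}.
\end{equation}

We call $K$ \emph{calibrable}, for the given pair $(k,l)$, if $\rho(K)\le\lambda(K)$. Corollary \ref{cor:milman} gives \eqref{milman} whenever $K+L$ is calibrable, and whenever both $K$ and $L$ are. Corollary \ref{cor:equiv} shows that a smooth, positively curved body is calibrable exactly when it maximizes $\rho$ among its convex subsets. Such a body can therefore be the sum in a counterexample to \eqref{milman} only if one of its convex subsets already has a larger ratio. For $l=k-1$ and $k\ge3$, the curvature threshold is optimal up to the factor $\frac{k-2}{k-1}$.

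When $k=n$, Theorem \ref{thm:subset} shows that \eqref{milman} holds for all bodies if $K+L$ is replaced by a suitable convex subset. We do not know whether this is also true for $k<n$.

The case $(k,l)=(n,n-1)$ explains our terminology. There the condition says that the sum of the principal curvatures is at most $|\partial K|/|K|$. Among convex bodies with $C^{1,1}$ boundary, this characterizes those that are their own Cheeger set \cite{ACC}. In this case our statements on calibrable bodies and on subsets can also be assembled from \cite{ACC} and the known Brunn--Minkowski inequality for the Cheeger constant, for which see \cite{Ftouhi}. Cheeger sets were connected with a related question from \cite{GHP} by Lombardi, Richter and Saor\'in G\'omez \cite{LRS}. These tools are specific to volume and perimeter, and we do not use them.

A second problem, going back to \cite{GHP,FGM}, is to describe the bodies $L$ for which Milman's inequality holds with every $K$. Theorem \ref{thm:balls} solves it for the Dembo--Cover--Thomas inequality: if $n\ge3$, they are exactly the balls. For $3\le k<n$ we obtain the same answer among bodies with $C^{1,1}$ boundary.

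Our proof of \eqref{mainintro} writes mixed volumes as integrals of mixed discriminants, following Gromov \cite{Gromov} and Alesker, Dar and Milman \cite{ADM}. Calibrability is a real counterpart of the cone condition under which Song and Weinkove \cite{SW} and Sz\'ekelyhidi \cite{Sz} solve Hessian quotient equations on K\"ahler manifolds. Our summands are arbitrary, so no such condition is available for them. Instead we iterate a Hessian equation, somewhat as in the Ricci iteration \cite{Rub}, and average the iterates. A telescoping sum shows that the average is a subsolution of the quotient equation up to a small error in $L^1$. The curvature of the sum enters only when this error is removed by smoothing and gluing, a device that also appears in Chen's work on the $J$-equation \cite{Chen}.

\vspace{0.4cm}

\noindent{\bf Notation.} Convex bodies are compact and have nonempty interior. We write $h_K$ for the support function, $|\cdot|$ for volume in the appropriate dimension, and $t_+=\max\{t,0\}$. For a function $g$ on a sphere, $A_g=\nabla^2g+gI$, so that $A_K=A_{h_K}$, and $A_g=0$ if $g$ is linear. A body is \emph{smooth} if $h_K\in C^\infty(\Sp^{n-1})$ and $A_K\succ0$. We set $V_j(K;L)=V(K[j-1],L,B[n-j])/|B|$, and normalize the area measures $S_j(K,\cdot)$ by $V_{j+1}(K;L)=\int h_L\,dS_j(K,\cdot)$. The standard facts (A1)--(A5) are collected in the appendix.

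\section{Quermassintegral inequalities}

Fix $1\le l<k\le n$ and put $q=k-l$. On the cone $\Gamma_k=\{s_1>0,\dots,s_k>0\}$ of symmetric $n\times n$ matrices, let $F=(s_k/s_l)^{1/q}$. This function is concave, increasing and $1$-homogeneous by (A1).

We work one dimension higher, on the hemisphere
\[
H=\{\theta=(x,z)\in\Sp^n\subset\R^n\times\R:\ z>0\},
\]
whose equator is $\Sp^{n-1}$. Let $d\theta$ be surface measure. Then $d\mu=z\,d\theta/|B|$ is a probability measure on $H$. Since $\nabla^2z=-zI$, every function $w$ satisfies
\begin{equation}\label{Azw}
A_{zw}=z\nabla^2w+\nabla z\otimes\nabla w+\nabla w\otimes\nabla z .
\end{equation}
This has two consequences. First, if $T$ is a symmetric divergence-free tensor field, then
\begin{equation}\label{divform}
z\tr(TA_{zw})=\dv(z^2T\nabla w).
\end{equation}
Second, let $\chi_\eta$ be a smooth convex function with $\chi_\eta(t)=t_+$ for $|t|\ge\eta$. The regularized maximum $g=g_1+z\chi_\eta((g_2-g_1)/z)$ of two functions satisfies
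\begin{equation}\label{regmax}
A_g\succeq(1-\chi_\eta')A_{g_1}+\chi_\eta'A_{g_2},\qquad 0\le\chi_\eta'\le1 .
\end{equation}

\begin{definition}[{\em Admissible extensions}]
For a smooth body $K$, let $\E(K)$ be the set of $g\in C^\infty(\overline H)$ such that $g=h_K$ on the equator and $A_g\in\Gamma_k$ on $\overline H$.
\end{definition}

The set $\E(K)$ is convex, and $\E(K)+\E(L)\subset\E(K+L)$.

\begin{lemma}\label{lem:cauchy}
Let $K$ be smooth. There is $g_0\in\E(K)$ with $A_{g_0}\succ0$. Moreover, every $g\in\E(K)$ satisfies
\begin{equation}\label{cauchy}
\int_H s_j(A_g)\,d\mu=V_j(K),\qquad 0\le j\le n .
\end{equation}
\end{lemma}

\begin{proof}
Write $K=K'+aB$ with $K'$ smooth and $a>0$. After a translation, the origin is interior to $K'$. Put $g_0=a+z\chi_1(h_{K'}(x)/z-2)$. This function equals $a$ near the pole and $a+h_{K'}(x)-2z$ near the equator. By \eqref{regmax}, $A_{g_0}\succeq aI$.

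Now extend $g\in\E(K)$ to be $1$-homogeneous, and project its gradient to $\R^n$. The resulting map $\overline H\to\R^n$ has Jacobian $z\det A_g$, and on the equator it is the inverse Gauss map of $K$. By Stokes' theorem, $\int_Hz\det A_g\,d\theta=|K|$. Apply this to $g+t$ and $K+tB$, and compare the coefficients of $t^{n-j}$.
\end{proof}

The next lemma says that, up to a small error, total mass is the only obstruction to a prescribed lower bound on $s_k(A_g)$.

\begin{lemma}\label{lem:prescribe}
Let $K$ be smooth, and let $\psi\in C^\infty(\overline H)$ be positive with $\int\psi\,d\mu<V_k(K)$. For every $\eps>0$ there is $g\in\E(K)$ such that
\[
\int_H\bigl(\log\psi-\log s_k(A_g)\bigr)_+\,d\theta\le\eps .
\]
\end{lemma}

\begin{proof}
Take $g_0$ from Lemma \ref{lem:cauchy}. By \eqref{cauchy}, we may fix $\alpha,z_0>0$ so small that $A_{g_0}\succ\alpha I$ and
\begin{equation}\label{massgap}
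\int_{\{z\ge z_0\}}s_k(A_{g_0-\alpha})\,d\mu>\int_H\psi\,d\mu .
\end{equation}
For $0<\delta<z_0/2$, fact (A3) gives a smooth function $g_\delta$ on $\{z\ge\delta\}$ with
\[
A_{g_\delta}\in\Gamma_k,\qquad s_k(A_{g_\delta})=\psi,\qquad g_\delta=g_0\ \text{ on }\{z=\delta\}.
\]
Put $w_\delta=(g_\delta-g_0)/z$, extended by zero to $H$. We will show that $w_\delta\to+\infty$ in measure along a sequence $\delta\to0$.

Let $w=w_\delta+\alpha/z$. We first claim that
\begin{equation}\label{large}
\max_{\{z\ge z_0\}}w\ge\alpha/\delta .
\end{equation}
If not, choose a regular value $a$ of $w$ strictly between the two sides. Since $w=\alpha/\delta$ on $\{z=\delta\}$, the set $D=\{z>\delta,\ w<a\}$ is relatively compact in $\{z>\delta\}$. It contains $\{z\ge z_0\}$. Let $T$ be the average of $\partial s_k/\partial A$ over the segment from $A_{g_0-\alpha}$ to $A_{g_\delta}$. By (A1) and (A2), $T$ is positive definite and divergence-free. Since $zw=g_\delta-(g_0-\alpha)$, identity \eqref{divform} gives
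\[
\int_Dz\bigl(\psi-s_k(A_{g_0-\alpha})\bigr)d\theta=\int_{\partial D}z^2\,\frac{\langle T\nabla w,\nabla w\rangle}{|\nabla w|}\ge0 .
\]
This contradicts \eqref{massgap} and proves \eqref{large}.

Next let $\beta=\max s_1(A_{g_0})>\alpha$ and $W=\delta(w_\delta+\beta/z)$. By \eqref{divform},
\[
\dv(z^2\nabla W)=\delta z\,(\tr A_{g_\delta}-\tr A_{g_0}+n\beta)\ge0\quad\text{on }\{z>\delta\}.
\]
As $W=\beta$ on the boundary, we have $W\le\beta$. Take a cutoff $\zeta(z)$ that vanishes at $z=\delta$, equals $1$ for $z\ge2\delta$, and has $|\nabla\zeta|\le1/\delta$. Testing the differential inequality against $\zeta^2W_+$ yields
\[
\int z^2\zeta^2|\nabla W_+|^2\,d\theta\le4\beta^2\int z^2|\nabla\zeta|^2\,d\theta=O(\delta).
\]
By Poincar\'e's inequality, $W_+$ converges in $L^2_{\rm loc}(H)$ to a constant $\gamma\ge0$ along a sequence $\delta\to0$. The local maximum principle \cite[Theorem 9.20]{GT}, applied to $W-\gamma$, gives $\max_{\{z\ge z_0\}}W\le\gamma+o(1)$. Hence $\gamma\ge\alpha>0$ by \eqref{large}, and $w_\delta=W/\delta-\beta/z$ tends to $+\infty$ in measure.

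Finally, put $g=g_0+z\chi_1(w_\delta-2)$. This function equals $g_0$ in a neighbourhood of $\{z\le\delta\}$, so it is smooth. By \eqref{regmax} and (A1), $g\in\E(K)$ and $s_k(A_g)\ge\min\{\psi,s_k(A_{g_0})\}$. The integrand in the statement is therefore bounded uniformly in $\delta$. It vanishes on $\{w_\delta>3\}$, and the measure of the complement tends to zero.
\end{proof}

We now turn the global ratio $\rho(K)$ into a pointwise one. No curvature bound is needed for this.

\begin{lemma}\label{lem:iterate}
Let $K$ be smooth. For every $\eps>0$ there is $g\in\E(K)$ with
\[
\int_H\bigl(\rho(K)-F(A_g)\bigr)_+\,d\theta\le\eps .
\]
\end{lemma}

\begin{proof}
Fix $0<c<\rho(K)$ and an integer $N$. Starting from $g_0$, we construct $g_1,\dots,g_N\in\E(K)$. Given $g_j$, the function $\psi=c^qs_l(A_{g_j})$ satisfies
\[
\int\psi\,d\mu=c^qV_l(K)<V_k(K)
\]
by \eqref{cauchy}. Lemma \ref{lem:prescribe} thus provides $g_{j+1}$ with
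\[
\log s_k(A_{g_{j+1}})\ge q\log c+\log s_l(A_{g_j})-e_j,\qquad e_j\ge0,\quad\int_He_j\,d\theta\le\frac1N .
\]
Let $g=\frac1N\sum_{j=1}^Ng_j$. We use the concavity of $\log F$ and then telescope:
\begin{align*}
q\log F(A_g)&\ge\frac1N\sum_{j=1}^N\bigl(\log s_k(A_{g_j})-\log s_l(A_{g_j})\bigr)\\
&\ge q\log c-\frac1N\Bigl(\log s_l(A_{g_N})-\log s_l(A_{g_0})+\sum_{j=0}^{N-1}e_j\Bigr).
\end{align*}
Now $\log s_l(A_{g_N})\le z\,s_l(A_{g_N})+\log(1/z)$. The right-hand side is nonnegative, and by \eqref{cauchy} its integral is finite and independent of $N$. Therefore
\[
\int_H(c-F(A_g))_+\,d\theta\le c\int_H(\log c-\log F(A_g))_+\,d\theta=O(1/N).
\]
It remains to choose $c$ close to $\rho(K)$ and then $N$ large.
\end{proof}

The derivatives of these functions are not controlled as $\eps\to0$. The following bounds will be enough.

\begin{lemma}\label{lem:bounds}
Let $K$ be smooth, and fix $g_0$ as in Lemma \ref{lem:cauchy}. There is a constant $C$ such that every $g\in\E(K)$, after subtraction of a suitable multiple of $z$, has the following properties: $g\le g_0+Cz$ on $H$, and the mean of $|g|$ on each parallel $\{z=t\}$, $0\le t\le\frac12$, is at most $C$.
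\end{lemma}

\begin{proof}
Let $f=g-g_0$, normalized by $\int_Hzf\,d\theta=0$. The constants below do not depend on $g$. The function $f$ vanishes on the equator, and $\Delta f+nf=\tr A_g-\tr A_{g_0}$. Since $\tr A_g>0$, formula \eqref{cauchy} with $j=1$ gives
\[
\Delta f+nf\ge-C,\qquad\int_Hz\,|\Delta f+nf|\,d\theta\le C .
\]
The Dirichlet kernel of $\Delta+n$ on $H$ is spanned by $z$. So for every function $\xi$ with $|\xi|\le1$, we can solve $\Delta\varphi+n\varphi=\xi-az$ with zero boundary values, for a suitable constant $a$. The $W^{2,p}$ estimates with $p>n$ allow us to take $|\varphi|\le Cz$. Then $\int f\xi=\int\varphi(\Delta f+nf)\le C$, and hence $\int_H|f|\,d\theta\le C$.

The local maximum principle up to the boundary \cite[Theorems 9.20 and 9.26]{GT} now gives $f\le C$. Thus $\Delta f\ge-C$. Comparison with the solution of $\Delta\varphi=-C$ that vanishes on the equator gives $f\le Cz$.

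Let $G$ be the Dirichlet Green function of $-\Delta$ on $H$. For $\theta'=(x',z')$, the mean of $G(\cdot,\theta')$ on $\{z=t\}$ is a constant multiple of
\[
\int_0^{\min\{t,z'\}}(1-s^2)^{-n/2}\,ds .
\]
For $t\le\frac12$ this is at most $Cz'$. The mean of $|f|$ on $\{z=t\}$ is therefore at most $C\int_Hz|\Delta f|\,d\theta\le C$.
\end{proof}

\begin{theorem}[Bergstr\"om's inequality for quermassintegrals]\label{thm:main}
Let $1\le l<k\le n$, and let $K_1,\dots,K_p,M$ be convex bodies in $\R^n$ with $K_1+\dots+K_p\subset M$. Put $r=\rho(K_1)+\dots+\rho(K_p)$. Then
\begin{equation}\label{main}
V_k(M)-c^{k-l}V_l(M)\ \ge\ r^k-c^{k-l}r^l\qquad\text{for }\ 0\le c\le\min\{r,\lambda(M)\}.
\end{equation}
In particular, $\rho(M)\ge\min\{r,\lambda(M)\}$.
\end{theorem}

\begin{proof}
By (A5) and the continuity of mixed volumes, we may assume that all the bodies are smooth, that $K=K_1+\dots+K_p$ lies in the interior of $M$, and that $c<\min\{r,\lambda(M)\}$. Fix $r'\in(c,r)$.

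Apply Lemma \ref{lem:iterate} to each $K_i$ and add the resulting functions. Since $F$ is superadditive, for every $\eps>0$ we obtain $g\in\E(K)$ with
\begin{equation}\label{almost}
\int_H(r-F(A_g))_+\,d\theta\le\eps .
\end{equation}
We normalize $g$ as in Lemma \ref{lem:bounds}. All the parameters below are independent of $g$, and $\eps$ will be chosen after them.

\emph{Step 1: a barrier at the equator.} For $z\le\frac12$ let $b=h_M(x)+Qz^2/2$, where $Q>0$. On the equator $A_b=A_M\oplus Q$, so
\[
s_j(A_b)=\tfrac jn\,Q\,s_{j-1}(A_M)+O(1)\qquad(Q\to\infty).
\]
The minimum of $F(A_b)$ on the equator therefore tends to $\lambda(M)>c$. Fix $Q$ large. For every sufficiently small $z_0\in(0,\frac16)$, we have $A_b\succ0$ and $F(A_b)>c$ on $\{z\le2z_0\}$.

\emph{Step 2: smoothing along the parallels.} Let $SO(n)$ act on $\overline H$ by rotations that fix the pole. Choose a probability measure $\pi_1$ on $SO(n)$ with bounded density, supported in a compact set of rotations $R$ for which $h_K\circ R<h_M$. Put $g^{(1)}=\int g\circ R\,d\pi_1(R)$. By Lemma \ref{lem:bounds}, there are $\kappa,C_1>0$ such that
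\[
-C_1\le g^{(1)}\le b-2\kappa+C_1z\qquad\text{on }\{z\le\tfrac12\}.
\]
Choose $\tau$ so large that $\tilde b=b-\tau z$ is less than $-C_1$ on $\{z_0\le z\le2z_0\}$. Note that $A_{\tilde b}=A_b$. Then choose $\delta\in(0,z_0/4)$ with $4\delta(C_1+\tau)\le\kappa$. With this choice, $g^{(1)}\le\tilde b-\kappa$ on $\{z\le4\delta\}$.

\emph{Step 3: smoothing in all directions.} Choose a probability measure $\pi_2$ on $SO(n+1)$ with bounded density. We require that each rotation in its support move points by at most $\delta/2$ and change $\tilde b$ by at most $\kappa/2$ on $\{\delta\le z\le3\delta\}$. The function $g^{(2)}=\int g^{(1)}\circ R\,d\pi_2(R)$ is smooth on $\{z\ge\delta\}$, and
\begin{equation}\label{cross}
g^{(2)}<\tilde b\ \text{ on }\{\delta\le z\le3\delta\},\qquad g^{(2)}>\tilde b\ \text{ on }\{z_0\le z\le2z_0\}.
\end{equation}
At each point, $A_{g^{(2)}}$ is an average of orthogonal conjugates of the matrices $A_g(\theta)$. The density of $\theta$ in this average is bounded by a constant $C_2$ that depends only on $\pi_2$. Hence $A_{g^{(2)}}\in\Gamma_k$, and concavity together with \eqref{almost} gives $F(A_{g^{(2)}})\ge r-C_2\eps$ everywhere on $\{z\ge\delta\}$. We now choose $\eps$ so that $r-C_2\eps\ge r'$.

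\emph{Step 4: gluing.} Define $\hat g=\tilde b$ on $\{z\le2\delta\}$ and $\hat g=g^{(2)}$ on $\{z\ge2z_0\}$. In between, let
\[
\hat g=\tilde b+z\chi_\eta\bigl((g^{(2)}-\tilde b)/z\bigr).
\]
By \eqref{cross}, $\hat g$ is smooth if $\eta$ is small. By \eqref{regmax}, $\hat g\in\E(M)$ and $F(A_{\hat g})\ge c$ on $H$. Moreover $F(A_{\hat g})\ge r'$ on $\{z\ge2z_0\}$. Using \eqref{cauchy} and the inequality $s_l\ge F^l$, we obtain
\[
V_k(M)-c^qV_l(M)=\int_H\bigl(F(A_{\hat g})^q-c^q\bigr)s_l(A_{\hat g})\,d\mu\ge(r'^q-c^q)\,r'^l\,\mu\{z\ge2z_0\}.
\]
Letting $z_0\to0$ and $r'\to r$ proves \eqref{main}. The last assertion follows by taking $c=\min\{r,\lambda(M)\}$.
\end{proof}

Since $A_{K+L}=A_K+A_L$ almost everywhere, Theorem \ref{thm:ML} gives
\begin{equation}\label{lambdasuper}
\lambda(K+L)\ge\lambda(K)+\lambda(L).
\end{equation}
Together with \eqref{mainintro}, this shows that $\min\{\rho,\lambda\}$ is superadditive on all convex bodies. For $\rho$ itself we get the following.

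\begin{corollary}[Milman's inequality for calibrable bodies]\label{cor:milman}
Let $K$ and $L$ be convex bodies. Then $\rho(K+L)\ge\rho(K)+\rho(L)$ in each of the following cases:
\begin{enumerate}
\item $K+L$ is calibrable;
\item $\rho(K)+\rho(L)\le\lambda(K)+\lambda(L)$, which holds in particular if $K$ and $L$ are calibrable.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, suppose that $M=K+L$ has $\rho(M)<r=\rho(K)+\rho(L)$. Then we may take $c=\rho(M)$ in \eqref{main}. The left-hand side vanishes and the right-hand side is positive, a contradiction. The second case follows from \eqref{mainintro} and \eqref{lambdasuper}.
\end{proof}

\begin{corollary}[Monotonicity implies superadditivity]\label{cor:equiv}
For a smooth body $M$, the following are equivalent:
\begin{enumerate}
\item $\rho(K)\le\rho(M)$ for every convex body $K\subset M$;
\item $M$ is calibrable;
\item $\rho(K_1)+\dots+\rho(K_p)\le\rho(M)$ for all $p\ge1$ and all convex bodies with $K_1+\dots+K_p\subset M$.
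\end{enumerate}
\end{corollary}

\begin{proof}
Assume the first statement, and let $\varphi\ge0$ be a smooth function on $\Sp^{n-1}$. For small $t>0$, $h_M-t\varphi$ is the support function of a body contained in $M$. Differentiating $\log(V_k/V_l)$ at $t=0$ gives
\[
\int_{\Sp^{n-1}}\varphi\left(\frac{k\,s_{k-1}(A_M)}{V_k(M)}-\frac{l\,s_{l-1}(A_M)}{V_l(M)}\right)\ge0 .
\]
As $\varphi$ is arbitrary, $M$ is calibrable. The second statement implies the third by the argument for the first case of Corollary \ref{cor:milman}. The third contains the first.
\end{proof}

We record two further consequences and discuss sharpness.

\begin{remark}
\begin{enumerate}
\item Suppose that $\rho(K)<\lambda(K)$, and let $L$ be any convex body. Corollary \ref{cor:milman} applies to $K$ and $tL$ for small $t>0$. Differentiating at $t=0$ gives
\[
k\,\frac{V_k(K;L)}{V_k(K)}-l\,\frac{V_l(K;L)}{V_l(K)}\ \ge\ (k-l)\,\frac{\rho(L)}{\rho(K)} .
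\]
For $k=n$ and $l=0$, the same formula is Minkowski's first inequality.

\item Let $l=k-1$. Since $\lambda(tB)=\frac k{k-1}t$, Theorem \ref{thm:main} shows that arbitrary convex bodies satisfy
\[
\rho(K+L+tB)\ge\rho(K)+\rho(L)+t\qquad\text{for }\ t\ge(k-1)\bigl(\rho(K)+\rho(L)\bigr).
\]

\item Let $l=k-1$, $k\ge3$ and $0<\gamma<\frac{k-2}{k-1}$. Then \eqref{milman} can fail even if $K$, $L$ and $K+L$ all satisfy $\gamma\rho\le\lambda$. To see this, choose $a$ with $\gamma\frac{k-1}k<a<\frac{k-2}k$. Let $M=aB+(1-a)P$, where $P$ is a polytope so close to $B$ that
\[
\gamma\rho(M)<\lambda(M)=\tfrac k{k-1}a\qquad\text{and}\qquad ka<(k-2)\rho(M).
\]
Inside the normal cone of a vertex of $P$ we have $A_M=aI$. Take a smooth function $\varphi\ne0$ of mean zero supported there. By Poincar\'e's inequality on the sphere, the mean $E$ of $\varphi\,s_1(A_\varphi)$ is negative. For small $|t|$, the body $M_t$ with support function $h_M+t\varphi$ has $V_j(M_t)=V_j(M)+\binom j2a^{j-2}Et^2+O(t^3)$. Hence
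\[
V_k(M_t)-\rho(M)V_{k-1}(M_t)=\tfrac{k-1}2a^{k-3}E\bigl(ka-(k-2)\rho(M)\bigr)t^2+O(t^3),
\]
which is positive for small $t\ne0$. The bodies $K=M_t$ and $L=M_{-t}$ have sum $2M$ and give the required example.
\end{enumerate}
\end{remark}

For $k=n$, admissible extensions are convex. We can then pass to a limit instead of gluing, and the curvature hypothesis disappears.

\begin{theorem}[Passing to a subset]\label{thm:subset}
Let $k=n$ and $1\le l<n$. For all convex bodies $K$ and $L$, there is a convex body $M\subset K+L$ with $\rho(M)\ge\rho(K)+\rho(L)$.
\end{theorem}

\begin{proof}
Put $r=\rho(K)+\rho(L)$. We will also obtain $V_n(M)\ge r^n$. By Blaschke's selection theorem, it is therefore enough to treat smooth $K$ and $L$.

Take $g_i\in\E(K+L)$ satisfying \eqref{almost} with $\eps=1/i$. In the coordinates $y=x/z$ of (A3), the functions $u_i=g_i/z$ are convex on $\R^n$. Their recession function is $h_{K+L}$, so their gradients lie in $K+L$. After subtracting constants and passing to a subsequence, they converge locally uniformly to a convex function $u$. Let $M\subset K+L$ be the closure of the domain of the Legendre transform of $u$.

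Let $v=\sqrt{1+|y|^2}$. Define measures $m_j$ by expanding the Monge--Amp\`ere measure of $u+tv$ as $|B|\sum_j\binom njt^{n-j}m_j$. The domain of the Legendre transform of $u+tv$ has closure $M+tB$. The total mass is thus $|M+tB|$, and so $m_j(\R^n)=V_j(M)$. For a smooth convex function $g/z$ in place of $u$, the same definition gives the measures $s_j(A_g)\,d\mu$.

Fix a compact subset of $H$, and average the functions $g_i$ against a smooth probability density on $SO(n+1)$ supported near the identity. As in Step 3 above, the averages satisfy $F\ge r-C/i$ on that subset. They converge there in $C^2$ to the average of $zu$, which therefore satisfies $s_n\ge r^qs_l\ge r^n$. Now let the density concentrate at the identity. Monge--Amp\`ere measures are weakly continuous under locally uniform convergence, so $m_n\ge r^qm_l\ge r^n\mu$. Taking total masses completes the proof.
\end{proof}

\section{Inequalities with a fixed summand}

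In this section $l=k-1$ and $3\le k\le n$. We call a convex body $L$ \emph{universal} if \eqref{milman} holds for every convex body $K$. By homogeneity, a universal body satisfies
\begin{equation}\label{tangent}
\frac d{dt}\Big|_{t=0^+}\rho\bigl((1-t)K+tL\bigr)\ \ge\ \rho(L)-\rho(K)
\end{equation}
for every $K$. We will test \eqref{tangent} on bodies obtained by cutting a small cap off $L$, and then on bodies obtained by attaching a small cone.

\begin{lemma}\label{lem:regular}
Let $k=n\ge3$, and let $L$ be universal. Then $A_L(u)\succ0$ at every $u$ where $h_L$ is twice differentiable.
\end{lemma}

\begin{proof}
Here $c$ and $C$ denote positive constants that depend only on $L$ and $u$. Let $\Sigma_t=L\cap\{\langle\cdot,u\rangle=h_L(u)-t\}$, and let $a(t)$ be the $(n-2)$-dimensional measure of its relative boundary. Put $x_0=\nabla h_L(u)\in\partial L$. For $y\in\Sigma_t$ and $p\perp u$,
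\begin{equation}\label{width}
\langle y-x_0,p\rangle\le t+\tfrac12\langle A_L(u)p,p\rangle+o(|p|^2).
\end{equation}
Hence $\Sigma_t$ has diameter $O(\sqrt t)$. Since $n\ge3$, we get $|\Sigma_t|=O(t)$ and $\int_0^ta=O(t^{3/2})$. It follows that there are arbitrarily small $\eps>0$ with
\begin{equation}\label{scale}
\int_0^\eps a(t)\,dt\le\tfrac34\,\eps\,a(\eps),
\end{equation}
because otherwise $t^{-4/3}\int_0^ta$ would be positive and decreasing near $0$.

Take such an $\eps$ and write $\Sigma=\Sigma_\eps$. This section divides $L$ into a cap $T$ containing $x_0$ and a body $K$. By joining $x_0$ to a fixed ball inside $L$, we see that $\Sigma$ contains an $(n-1)$-dimensional ball of radius $c\eps$. By joining the points of $T$ to the centre of the fixed ball, we see that $T\subset\Sigma+C\eps B$. Therefore
\begin{equation}\label{capsize}
\eps\,a(\eps)\le C|\Sigma|,\qquad|\partial T|\le C|\Sigma| .
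\end{equation}

Let $\Phi$ be the volume, the surface area, or the volume of the projection $P_\theta$ onto $\theta^\perp$. We mark these three cases by the subscripts $v$, $s$ and $\theta$. Set
\[
b_\Phi=\frac d{dt}\Big|_{t=0^+}\Phi\bigl((1-t)K+tL\bigr)\ge0,\qquad D_\Phi=\Phi(K)+b_\Phi-\Phi(L).
\]
Both are linear combinations of integrals of $h_L-h_K$ against mixed area measures. We have $h_L-h_K=h_T-h_\Sigma$. On the open set where this function is positive, $h_L=h_T$ and $h_K=h_\Sigma$. By (A4), we may therefore compute $b_\Phi$ and $D_\Phi$ with $(\Sigma,T)$ in place of $(K,L)$. In particular, $D_v\le b_v=\eps|\Sigma|$.

With $J=|K|/|\partial K|$, inequality \eqref{tangent} rearranges to
\[
JD_s\le D_v+(b_v-Jb_s)\left(\frac{|\partial L|}{|\partial K|}-1\right).
\]
Consequently
\begin{equation}\label{upperD}
D_s\le C\eps|\Sigma| .
\end{equation}

By Cauchy's formula, $D_s$ is a positive constant times $\int_{\Sp^{n-1}}D_\theta\,d\theta$. We bound this integral from below in three steps. First, $b_\theta\le(n-1)|P_\theta T|\le C|\Sigma|$. Minkowski's first inequality for $P_\theta K$ and $P_\theta L$ then gives
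\[
D_\theta\ge-Cb_\theta^2\ge-C\eps|\Sigma|\qquad\text{for all }\theta .
\]
Second, $D_\theta$ is a linear combination of mixed volumes of $\Sigma$, $T$ and one segment $[0,\theta]$. Each of them is a seminorm in $\theta$, bounded by $C|\Sigma|$ on the unit sphere. So $\theta\mapsto D_\theta$ is $C|\Sigma|$-Lipschitz. Third, for $\theta\perp u$ we have
\[
D_\theta=\eps|P_\theta\Sigma|-\int_0^\eps|P_\theta\Sigma_t|\,dt .
\]
By Cauchy's formula in $u^\perp$ and \eqref{scale}, the mean of $D_\theta$ over these directions is at least $c\eps a(\eps)$.

By the Lipschitz bound, half of this lower bound persists for the means over all parallels within distance $c\eps a(\eps)/|\Sigma|$ of $u^\perp$. By \eqref{capsize}, this distance is at most $1$ if $c$ is small. Hence
\[
D_s\ge c\,\frac{\eps^2a(\eps)^2}{|\Sigma|}-C\eps|\Sigma| .
\]
Comparing with \eqref{upperD}, we find that $|\Sigma|/a(\eps)\ge c\sqrt\eps$. The ratio of volume to surface area is at most the inradius, so $\Sigma$ has inradius at least $c\sqrt\eps$.

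Suppose that $A_L(u)e=0$ for a unit vector $e\perp u$. Use \eqref{width} with $p=\pm N\sqrt\eps\,e$, and let $\eps\to0$ and then $N\to\infty$. This shows that $\Sigma$ has width $o(\sqrt\eps)$ in the direction $e$, a contradiction.
\end{proof}

\begin{theorem}[Characterization of balls]\label{thm:balls}
Let $3\le k\le n$, and let $L$ be a convex body in $\R^n$. If $k<n$, assume that $\partial L$ is of class $C^{1,1}$. Then
\[
\frac{V_k(K+L)}{V_{k-1}(K+L)}\ge\frac{V_k(K)}{V_{k-1}(K)}+\frac{V_k(L)}{V_{k-1}(L)}
\]
holds for every convex body $K$ if and only if $L$ is a ball.
\end{theorem}

\begin{proof}
Balls are universal by Theorem \ref{thm:known}. Conversely, let $L$ be universal, with the origin in its interior, and put $r=\rho(L)$. Then $A_L\succ0$ almost everywhere. For $k=n$ this is Lemma \ref{lem:regular}. For $k<n$ it holds because a body with $C^{1,1}$ boundary has a ball as a Minkowski summand.

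For $x\notin L$, let $K=\operatorname{conv}(L\cup\{x\})$. Then $h_K=h_L+f_x$, where $f_x=(\langle x,\cdot\rangle-h_L)_+$. On the open set $\{f_x>0\}$ the function $h_K$ is linear. By (A4), every mixed area measure in which $K$ occurs vanishes there. For $j\ge2$ this gives
\[
V_j(K;L)=V_j(K),\qquad V_j(K)-V_j(L)=\int f_x\,dS_{j-1}(L,\cdot).
\]
Since $k-1\ge2$, the first identity shows that the derivative in \eqref{tangent} is zero. Thus $\rho(K)\ge r$. Writing $\nu_j=S_j(L,\cdot)-rS_{j-1}(L,\cdot)$, the second identity turns this into
\begin{equation}\label{captest}
\int f_x\,d\nu_{k-1}\ge0 .
\end{equation}

Let $h_L$ be twice differentiable at $u$ with $A_L(u)\succ0$, and take $x=\nabla h_L(u)+\eps u$. Then $0\le f_x\le\eps$. By the second-order expansion and the convexity of $h_L$, the function $f_x$ vanishes outside a cap of radius $C\sqrt\eps$ about $u$, and it exceeds $\eps/2$ on a cap of radius $c\sqrt\eps$. Lebesgue's differentiation theorem, (A4) and \eqref{captest} therefore give
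\[
s_{k-1}(A_L)\ge r\,s_{k-2}(A_L)\quad\text{almost everywhere}.
\]
By Newton's inequalities, $s_j(A_L)/s_{j-1}(A_L)\ge r$ almost everywhere for $1\le j\le k-1$. By (A5), $L$ is a limit of smooth bodies that satisfy these inequalities everywhere. The weak continuity of area measures gives $\nu_j\ge0$ for $1\le j\le k-1$.

Finally,
\[
\int h_L\,d\nu_j=V_{j+1}(L)-rV_j(L),\qquad\int d\nu_j=V_j(L)-rV_{j-1}(L).
\]
For $j=k-1$ the first integral is zero. As $h_L>0$, we get $\nu_{k-1}=0$. The second integral is then zero as well, and it equals the first integral for $j-1$. Continuing downwards, we reach $\nu_1=0$. Thus $L$ and $rB$ have the same first area measure, and $L$ is a translate of $rB$.
\end{proof}

\begin{remark}
Every smooth body sufficiently close to a ball in $C^2$ is calibrable. Theorem \ref{thm:balls} therefore shows that, for $k\ge3$, calibrability of just one summand does not imply \eqref{milman}. We do not know whether the regularity assumption in Theorem \ref{thm:balls} can be removed when $k<n$.
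\end{remark}

\appendix
\section{Basic properties of symmetric functions and area measures}

We list here the standard facts used above. For mixed volumes we refer to \cite{Schneider}.

\medskip\noindent{\bf (A1)} The set $\Gamma_k$ is an open convex cone, invariant under orthogonal conjugation and under adding positive semidefinite matrices. On $\Gamma_k$ the matrix $\partial s_k/\partial A$ is positive definite. For $0\le l<k$, the function $F=(s_k/s_l)^{1/(k-l)}$ is concave and increasing on $\Gamma_k$. Newton's inequalities say that $s_j/s_{j-1}$ is nonincreasing in $j\le k$, and they imply $s_l\ge F^l$ and $s_k\ge F^k$. In particular, $F$ extends continuously by zero to $\partial\Gamma_k$. See \cite[Chapter XV]{Lieberman}.

\medskip\noindent{\bf (A2)} For a smooth function $g$ on an open subset of a sphere, the tensor $\nabla A_g$ is totally symmetric. As a consequence, $\frac{\partial s_k}{\partial A}(A_g)$ is divergence-free \cite{Reilly}.

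\medskip\noindent{\bf (A3)} Let $0<\delta<1$, and let $g_0$ and $\psi>0$ be smooth on the cap $\{z\ge\delta\}\subset\Sp^n$. Then there is a smooth $g$ on the cap with $A_g\in\Gamma_k$, $s_k(A_g)=\psi$, and $g=g_0$ on the boundary.

This follows from the theorem of Collins and Picard \cite{CP}. On a compact Hermitian manifold with boundary, consider the complex $k$-Hessian equation with smooth positive right-hand side and smooth boundary data. Their theorem says that if there is a smooth $\Gamma_k$-admissible subsolution with these boundary values, then there is a unique smooth $\Gamma_k$-admissible solution.

To apply it, put $y=x/z$, $u=g/z$ and $v=1/z=\sqrt{1+|y|^2}$. The eigenvalues of $A_g$ are those of $D^2u$ relative to $D^2v$, and the cap becomes a closed ball $\Omega\subset\R^n$. We use the manifold $(\Omega+i\R^n)/i\mathbb Z^n$ with K\"ahler form $i\partial\bar\partial v$. For large $Q$, the function $g_0+Q(1-z/\delta)$ provides the subsolution. By uniqueness, the solution does not depend on the imaginary variables.

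\medskip\noindent{\bf (A4)} Mixed area measures are weakly continuous. They are also local: on an open subset of the sphere they depend only on the restrictions of the support functions to that subset. The absolutely continuous part of $S_j(K,\cdot)$ has density $s_j(A_K)$ with respect to the uniform probability measure \cite{Hug}.

\medskip\noindent{\bf (A5)} Every convex body $K$ is a Hausdorff limit of smooth bodies $K'$ that contain $K$ in their interior and satisfy $\lambda(K')>\lambda(K)$ for all pairs $(k,l)$.

Indeed, the distribution $\nabla^2h_K+h_KI$ is a positive semidefinite measure with absolutely continuous part $A_K$. Average $h_K$ against a smooth probability density on $SO(n)$ concentrated near the identity. The result is a $C^\infty$ support function. By (A1) and Jensen's inequality, this averaging does not decrease \eqref{lambda}. It remains to add a small ball.

\end{document}
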